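\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\C}{{\bf C}}
\newcommand{\E}{{\rm E}}

\title{\bf Nonexistence Theorems for Perfect $b$-Symbol Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
H. Chen proved that perfect $b$-symbol metric codes of length $n$ do not exist for $b\geq\frac{n+1}{2}$, and that no symbol-pair code over ${\bf F}_q$ of size $q^k$ and pair-distance $7$ is perfect. He asked whether the pair-distance of a perfect code can be $9$ or more. We strengthen both theorems, for arbitrary codes over alphabets of any size $q$. A nontrivial perfect $b$-symbol metric code has length at least $\frac{q^{b+1}-1}{q-1}$, and this is sharp for every prime power $q$. Its minimum distance is $2b+1$ or at least $4b+1$. The pair-distance $9$ never occurs, and for even $q$ neither does any pair-distance $2^e-1\geq7$. For fixed $q$, $b$ and radius $r>b$, only finitely many lengths are possible. Finally, there is a constant $K=K(b)$ such that for radii $r\geq K$ not divisible by $b$, the sphere-packing bound can be lowered by a constant factor whenever $q\geq Kr$ or $n\geq Kr^{b+1}q^{b-1}$. Each such radius therefore admits only finitely many perfect codes over all alphabets together. The complete classification remains open.
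\end{abstract}

\section{Introduction}

Let $\Sigma$ be an alphabet of size $q\geq2$, identified with ${\bf Z}/q{\bf Z}$ unless a field structure is needed. The Hamming distance of two words in $\Sigma^n$ counts the positions where they differ. A code of minimum Hamming distance $2e+1$ is perfect when the balls of radius $e$ around its codewords fill $\Sigma^n$. For prime powers $q$ the parameters of such codes are known, see \cite{Lint,Tie}. For arbitrary alphabets Bannai \cite{Bannai} showed that each radius $e\geq3$ admits only finitely many nontrivial perfect codes, and \cite{Bennett} contains recent work on $e=2$. These results rest on Lloyd's theorem \cite{Lloyd}, which forces a certain polynomial in one variable to have integer zeros.\\

The pair metric is due to Cassuto and Blaum \cite{CB}, and Yaakobi, Bruck and Siegel \cite{YBS} extended it to the $b$-symbol metric. For $2\leq b<n$, with indices taken modulo $n$, set
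$$wt_b({\bf x})=|\{i:(x_i,\ldots,x_{i+b-1})\neq{\bf 0}\}|,\qquad d_b({\bf x},{\bf y})=wt_b({\bf x}-{\bf y}).$$
The pair metric is the case $b=2$. We write $d_b(\C)$ for the minimum distance of a code $\C\subset\Sigma^n$, $R_b(\C)$ for its covering radius, and $V$ for the number of words in a ball of radius $r$. If $r\geq b$ and $d_b(\C)\geq2r+1$, we have the sphere-packing bound \cite{CB,SF} and the Singleton bound \cite{Chee,DZG},
\begin{equation}\label{basic}
|\C|\leq q^n/V,\qquad |\C|\leq q^{n-(2r+1-b)}.
\end{equation}
Bounds of Johnson, Elias and linear programming type can be found in \cite{CL,EGY,VPS}.\\

Following Chen \cite{Chen}, we call $\C$ perfect of radius $r$ if
$$R_b(\C)=\left\lfloor\frac{d_b(\C)-1}{2}\right\rfloor=r.$$
All codes in this paper are nontrivial, meaning that $2\leq|\C|<q^n$. Suitably ordered Hamming codes are perfect of radius $b$, see \cite{CB,Chen,DZG}. Chen proved that there is no perfect symbol-pair code over ${\bf F}_q$ of size $q^k$ and pair-distance $7$ \cite[Theorem 3.1]{Chen}, and no perfect $b$-symbol metric code with $b\geq\frac{n+1}{2}$ \cite[Theorem 3.2]{Chen}. He asked whether a perfect symbol-pair code can have pair-distance at least $9$. We know of no later progress on this question.\\

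Our nonexistence results assume neither linearity nor that $q$ is a prime power. In Section 3 we replace the restriction $n\geq2b$ by $n\geq\frac{q^{b+1}-1}{q-1}$, which is sharp for prime powers $q$. We exclude all radii $bt+j$ with $1\leq t\leq j<b$; Chen's pair-distance $7$ is the case $b=2$. We exclude infinitely many further radii when $q$ is not coprime to $b(b+1)$, and we show that fixed $q$, $b$ and $r>b$ allow only finitely many lengths. In Section 4 we settle the first case of Chen's question: no perfect symbol-pair code has pair-distance $9$. In Section 5 we consider radii $r\geq K(b)$ not divisible by $b$. For these we lower the sphere-packing bound by a constant factor unless $q=O_b(r)$ and $n=O_b(r^{2b})$, and obtain an analogue of Bannai's theorem.\\

In the $b$-symbol metric the Fourier transform of a ball is not a polynomial in a single weight, so the usual form of Lloyd's theorem is not available. We work instead with moments of Delsarte's dual distribution \cite{Delsarte}. These tools are prepared in Section 2.

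\section{Balls in the $b$-symbol metric}

Throughout the paper $n>r\geq b\geq2$, and
$$a=q-1,\qquad r=bt+j,\qquad 0\leq j<b.$$
For a set $S$ of positions, $wt_b(S)$ is the weight of any word with support $S$. The coefficient of $z^i$ in a series $f$ is written $[z^i]f$. A formula for $V$ was given in \cite{SF}; we need the following estimates. Put
$$\kappa=[z^j]\frac{1}{1-z}\Big(1+\frac{az}{1-qz}\Big)^t,$$
$$U_0=1,\qquad U_k=\frac{(na)^k}{k!}\,q^{r-bk}\binom{r-bk+k-1}{k-1}\quad(1\leq k\leq t).$$

{\bf Proposition 2.1.} {\em We have $V\leq U_0+\cdots+U_t$, and this remains true if $U_t$ is replaced by $\kappa(na)^t/t!$. For fixed $q,b,r$ there is a polynomial $P$ with rational coefficients such that $V=P(n)$ for all $n>r$. It has degree $t$, leading coefficient $\kappa a^t/t!$, and $P(0)=1$.}\\

{\bf Proof.} Call a string of length $e+1$ a cluster of excess $e$ if its first and last symbols are nonzero and it has no $b$ consecutive zeros. A nonzero word of weight less than $n$ consists of $k\geq1$ clusters, separated cyclically by runs of at least $b$ zeros. Its weight is $bk+e$, where $e$ is the total excess. Let $M_k(e)$ be the number of ordered $k$-tuples of clusters of total excess $e$. Choosing such a tuple, the position of its first cluster and the lengths of the zero runs produces each word $k$ times. Therefore
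$$V=1+\sum_{k=1}^t\sum_{e=0}^{r-bk}\frac nk\binom{n-bk-e-1}{k-1}M_k(e),$$
which defines $P$. The generating function of clusters by excess is bounded coefficientwise by $a(1+\frac{az}{1-qz})=a\frac{1-z}{1-qz}$, with equality up to degree $b$. Thus $\sum_{e\leq j}M_t(e)=\kappa a^t$, and
$$\sum_{e\leq r-bk}M_k(e)\leq a^k[z^{r-bk}]\frac{(1-z)^{k-1}}{(1-qz)^k}\leq a^k[z^{r-bk}]\frac1{(1-qz)^k}.$$
It remains to note that $\frac nk\binom{n-bk-e-1}{k-1}\leq n^k/k!$.\\

Define
$$c_k(n)=\frac nk\binom{n-bk-1}{k-1}=\binom{n-bk}{k}+b\binom{n-bk-1}{k-1}.$$
This is an integer-valued polynomial of degree $k$ with leading coefficient $1/k!$.\\

{\bf Proposition 2.2.} {\em The size of the ball satisfies
$$V\equiv1+\sum_{k=1}^t(-1)^{k+r-bk}\binom{k-1}{r-bk}c_k(n)\pmod q.$$}

{\bf Proof.} Since $a\equiv-1$, we have $V\equiv\sum_{wt_b(S)\leq r}(-1)^{|S|}\pmod q$. If the cyclic gaps between consecutive elements of $S$ are $g_1,\ldots,g_i$, then $\sum g_l=n$ and $wt_b(S)=\sum\min\{g_l,b\}$. Put $\Gamma=\sum_{g\geq1}z^{\min\{g,b\}}x^g$. Then $\sum_{|S|=i}z^{wt_b(S)}=\frac ni[x^n]\Gamma^i$ for $i\geq1$, and
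$$1+\Gamma=\frac{1-x+z^b(1-z)x^{b+1}}{(1-x)(1-xz)}.$$
Expanding the logarithm of each factor gives
\begin{align*}
\sum_S(-1)^{|S|}z^{wt_b(S)}&=1-n[x^n]\log(1+\Gamma)\\
&=1-z^n+\sum_{1\leq k<n/b}(-1)^kc_k(n)z^{bk}(1-z)^k.
\end{align*}
Now divide by $1-z$ and take the coefficient of $z^r$.\\

Let $\omega$ be a primitive complex $q$-th root of unity. We say that a function of ${\bf u}\in\Sigma^n$ has order at most $d$ if it is a linear combination of characters $\omega^{{\bf u}\cdot{\bf x}}$ with $wt_b({\bf x})\leq d$. The order of a product is at most the sum of the orders. Set
$$w_i({\bf u})=\sum_{x\neq0}\omega^{xu_i},\qquad w_S=\prod_{i\in S}w_i,\qquad s=\sum_{i=1}^nw_i,\qquad F=\sum_{wt_b(S)\leq r}w_S.$$
Thus $w_i=a$ if $u_i=0$ and $w_i=-1$ otherwise. In particular
\begin{equation}\label{square}
w_i^2=(a-1)w_i+a.
\end{equation}
The function $w_S$ has order at most $wt_b(S)$. The function $F$ is the Fourier transform of the ball, and $F({\bf 0})=V$. Let $\E$ denote the uniform average over ${\bf u}$. Under it the $w_i$ are independent, with first three moments $0$, $a$ and $a(a-1)$.

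The dual distribution of $\C$ is
$$\mu({\bf u})=\frac1{q^n|\C|}\Big|\sum_{{\bf c}\in\C}\omega^{{\bf u}\cdot{\bf c}}\Big|^2,$$
and we write $\E'f=\sum_{{\bf u}\neq{\bf 0}}\mu({\bf u})f({\bf u})$. The next statement is the standard argument of Lloyd and Delsarte in our setting.\\

{\bf Proposition 2.3.} {\em 1) If $d_b(\C)\geq2r+1$ and $f$ has order at most $2r$, then $\E'f=\E f-|\C|q^{-n}f({\bf 0})$.

2) A perfect code of radius $r$ has $r\geq b$, $d_b(\C)=2r+1$, $|\C|V=q^n$, $V\geq q^{2r+1-b}$ and $q\mid V$. Moreover $F({\bf u})=0$ whenever ${\bf u}\neq{\bf 0}$ and $\mu({\bf u})>0$.}\\

{\bf Proof.} 1) The sum $\sum_{\bf u}\mu({\bf u})\omega^{{\bf u}\cdot{\bf x}}$ is $|\C|^{-1}$ times the number of ordered pairs of codewords with difference ${\bf x}$. It is $1$ for ${\bf x}={\bf 0}$ and $0$ for $0<wt_b({\bf x})\leq2r$. Also $\mu({\bf 0})=|\C|q^{-n}$.

2) Distinct words have distance at least $b$, so $r\geq b$. Changing $r+2-b$ consecutive symbols of a codeword gives a word at distance $r+1$ from it. This word is within distance $r$ of another codeword, so $d_b(\C)\leq2r+1$, and equality follows. The balls partition $\Sigma^n$. This gives $|\C|V=q^n$, and then (\ref{basic}) bounds $V$ from below. Taking the Fourier transform of the partition gives $F({\bf u})\sum_{\bf c}\omega^{{\bf u}\cdot{\bf c}}=0$ for ${\bf u}\neq{\bf 0}$. Since $\mu({\bf 0})<1$, the function $F$ has a zero. All values of $F$ are congruent modulo $q$, so $q\mid V$.

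\section{Radii and lengths of perfect $b$-symbol metric codes}

We begin with the generalization of \cite[Theorem 3.1]{Chen} to all $b$ and $r$. Binomial coefficients with a negative lower index are zero.\\

{\bf Theorem 3.1.} {\em Suppose that a $q$-ary perfect $b$-symbol metric code of radius $r=bt+j$ exists. Then for each prime $p\mid q$ there is $k\geq1$ with $p\nmid\binom{k-1}{r-bk}$. In particular $j<t$.}\\

{\bf Proof.} Otherwise Proposition 2.2 gives $V\equiv1\pmod p$, whereas $q\mid V$. If $\binom{k-1}{r-bk}\neq0$, then $k\leq t$ and $j\leq r-bk\leq k-1<t$.\\

{\bf Corollary 3.1.} {\em Let $r_0=bt_0+j_0$ with $1\leq t_0\leq j_0<b$, let $p$ be a prime dividing $q$, and let $e\geq0$. No $q$-ary perfect $b$-symbol metric code has radius $p^e(r_0+1)-1$ if $p\mid b$, or radius $p^er_0$ if $p\mid b+1$. For $b=2$ this excludes the pair-distances $2^{e+3}-1$ when $q$ is even, and $2\cdot3^{e+1}+1$ when $3\mid q$.}\\

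{\bf Proof.} Call $r$ excluded if $p\mid\binom{k-1}{r-bk}$ for all $k\geq1$. The radius $r_0$ is excluded, since all these coefficients vanish. Let $r$ be excluded. Put $R=pr+p-1$ if $p\mid b$, and $R=pr$ if $p\mid b+1$. In
$$\binom{k-1}{R-bk}=\binom{k-1}{(b+1)k-1-R}$$
the first lower index is $-1$ modulo $p$ in the first case, and the second is $-1$ modulo $p$ in the second case. By Lucas' theorem the coefficient is divisible by $p$ unless $k=pk'$. For $k=pk'$ it is congruent to $\binom{k'-1}{r-bk'}\equiv0$. So $R$ is excluded, and we conclude by induction and Theorem 3.1.\\

The next result is the sharp form of the length restriction in \cite[Theorem 3.2]{Chen}. The construction in its proof is the usual constacyclic Hamming code; compare \cite[Theorem 19]{CB} and, for $m=b+1$, \cite{DZG}.\\

{\bf Theorem 3.2.} {\em Every $q$-ary perfect $b$-symbol metric code has length
$$n\geq\frac{q^{b+1}-1}{q-1}.$$
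If its minimum distance is at most $4b$, then that distance is $2b+1$ and the code is perfect of radius $1$ in the Hamming metric. For a prime power $q$, a perfect code of minimum distance $2b+1$ exists exactly for the lengths $n=\frac{q^m-1}{q-1}$ with $m\geq b+1$.}\\

{\bf Proof.} If $r<2b$, then $r=b$ by Theorem 3.1. The ball is then the Hamming ball of radius $1$, and Proposition 2.3 gives $V=1+na\geq q^{b+1}$.

Now let $r\geq2b$ and suppose that $na<q^{b+1}$. Put $D=q^{2r+1-b}\geq128$. Then $U_1<q^{r+1}\leq D/4$. For $k\geq2$ we use $\binom{r-bk+k-1}{k-1}\leq2^{k-1}q^{r-bk}$ to get
$$U_k<\frac{D}{k!}\Big(\frac2{q^{b-1}}\Big)^{k-1}\leq\frac D{k!}.$$
Hence $V<1+0.97D<D$, contrary to Proposition 2.3.

Let $q$ be a prime power. If $r=b$, then $1+na$ divides $q^n$ and is $1$ modulo $q-1$. So it equals $q^m$, with $m\geq b+1$. Conversely, let $n=\frac{q^m-1}{q-1}$ with $m\geq b+1$, so that $n>2b$. Take the ${\bf F}_q$-linear code with parity check columns $1,g,\ldots,g^{n-1}$, where $g$ is a primitive element of ${\bf F}_{q^m}$. It is a Hamming code, so $R_b=b$. Since $g^n\in{\bf F}_q$, any $b+1$ cyclically consecutive columns are independent. A nonzero word of weight at most $2b$ is one cluster of length at most $b+1$, or has just two nonzero symbols, so it is not a codeword. Thus $d_b\geq2b+1$, and $d_b\leq2R_b+1$ follows as in Proposition 2.3.\\

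We now use Siegel's theorem: if $f\in{\bf Z}[x]$ has at least two distinct complex roots, then the greatest prime factor of $f(n)$ tends to infinity with $n$, see \cite{Siegel,ST}. Shapiro and Slotnick \cite{SS} applied it in this way in the Hamming metric.\\

{\bf Theorem 3.3.} {\em For fixed $q$, $b$ and $r>b$, there are $q$-ary perfect $b$-symbol metric codes of radius $r$ for at most finitely many lengths.}\\

{\bf Proof.} Assume that one such code exists. Then $t\geq2$ by Theorem 3.1. Each admissible length satisfies $P(n)\mid q^n$, so it is enough to show that $P$ has two distinct roots. If not, then $P(x)=(1+\gamma x)^t$ with $\gamma=P'(0)/t$ rational. As $P$ is integer-valued, $(1+\gamma)^t$ is an integer, and hence so is $\gamma$.

Suppose that $q$ is odd. Then $\kappa\equiv1\pmod a$ is odd. The equation $t!\gamma^t=\kappa a^t$ shows that $t$ divides the exponent of $2$ in $t!$. But this exponent lies between $1$ and $t-1$.

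Suppose that $q$ is even. Since $r>b$, Proposition 2.2 gives
$$\gamma n\equiv\sum_{k=2}^t\binom{k-1}{r-bk}c_k(n)\pmod2\qquad\mbox{for all }n>r.$$
By Theorem 3.1 some $\binom{k-1}{r-bk}$ with $k\geq2$ is odd. For the largest such $k$, taking the $k$-th finite difference in $n$ gives $0\equiv1\pmod2$, a contradiction.

\section{The minimum pair-distance $9$}

For $b=2$ and $r=4$, Theorem 3.1 gives no information. We show instead that the weights in the support of $\mu$ lie in a sparse arithmetic progression, and that this progression passes very close to both roots of a quadratic polynomial. This takes the place of Lloyd's theorem.

For $q=4$ and $q=8$ we also need a theorem of Beukers \cite{Beukers}: if $x^2-D=2^k$ in integers and $0<|D|<2^{96}$, then $k<18+2\log_2|D|$.\\

{\bf Theorem 4.1.} {\em There is no perfect symbol-pair code of minimum pair-distance $9$ over any alphabet.}\\

{\bf Proof.} Suppose that such a code exists, so that $r=4$, $n\geq9$ and $V\geq q^7$. The ball consists of the words with at most two nonzero symbols and the words whose support is three consecutive positions. Put
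$$N=an,\quad c=\frac{a-3}2,\quad\rho=\sqrt{N+c^2-2},\quad y=s-c,\quad\tau=\sum_iw_iw_{i+1}w_{i+2},$$
and $Q=y^2-\rho^2$. From (\ref{square}) we obtain
\begin{equation}\label{FV}
2F=Q+2\tau,\qquad 2V=N^2+(2a^2-a+2)N+2.
\end{equation}

{\em Step 1. Congruences.} Let $Z$ be the number of zero symbols of ${\bf u}$, so that $s=qZ-n$. Expanding $F$ around $w_1=\cdots=w_n=-1$ gives
\begin{equation}\label{cong}
F\equiv\frac{n^2-5n+2}2+q(5-n)Z\pmod{q^2}.
\end{equation}
As $F$ has a zero, $q$ divides $\frac{n^2-5n+2}2$. Consequently
\begin{equation}\label{seventeen}
q\mid(2n-5)^2-17,\qquad\gcd(q,n-5)\mid2.
\end{equation}
Put $h=q^2$ for odd $q$ and $h=q^2/2$ for even $q$. By (\ref{cong}) and (\ref{seventeen}), the values of $y$ at all points with $F\equiv0\pmod{q^2}$ lie in one coset $\Lambda$ of $h{\bf Z}$. Also, $17$ is not a square modulo $3$, $5$, $7$ or $11$. Hence $q\in\{2,4,8,13\}$ or $q\geq16$.\\

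{\em Step 2. The cases $q=2,4,8$.} Here $V$ is a power of $2$. For $q=2$ this is impossible, because $2V=(n+1)(n+2)$. For $q=4,8$ write $8V=2^k$, where $k\geq17$. Completing the square in (\ref{FV}) shows that $2^k+D$ is a square, with $D=281$ for $q=4$ and $D=8641$ for $q=8$.

For $q=4$, the congruence $V\equiv1\pmod a$ makes $k$ odd, and reduction modulo $7$ gives $3\mid k$. For $q=8$, the same congruence gives $3\mid k$, and reduction modulo $3$ makes $k$ odd. In both cases reduction modulo $5$ then gives $k\equiv3\pmod4$. Beukers' theorem gives $k<45$, so $k=27$ or $39$. This is impossible, since
$$11585^2<2^{27}+D<11586^2,\qquad741455^2<2^{39}+D<741456^2.$$

{\em Step 3. The coset $\Lambda$ passes near $\pm\rho$.} From now on $q\geq13$ and $h\geq128$. Since $(N+a^2)^2\geq2V\geq2q^7$, we have $N\geq64q^2$. It follows that
$$8q\leq\sqrt N\leq\rho\leq N/50,\qquad0<c\leq\rho/16,\qquad V>N^2/2.$$
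Let $\alpha$ and $\beta$ be points of $\Lambda$ nearest to $\rho$ and $-\rho$ respectively, so that $\alpha\geq\beta$. Put $T=(y-\alpha)(y-\beta)$. Then
$$\ell:=T-Q=A(y+\rho)+B(y-\rho),$$
$$A=\frac{(\rho-\alpha)(\rho-\beta)}{2\rho},\qquad B=-\frac{(\rho+\alpha)(\rho+\beta)}{2\rho}.$$
We shall bound $W=\sqrt{2A^2+2B^2}$, which is at least $|A|+|B|$.

At ${\bf u}={\bf 0}$ we have $\tau=a^2N$ and $|\ell|\leq1.02NW$. On the rest of the support of $\mu$ we have $Q=-2\tau$. The uniform averages are $\E\tau^2=a^2N$, $\E(\tau\ell)=0$ and
$$\E\ell^2=2\rho(\rho-c)A^2+2\rho(\rho+c)B^2+2(A+B)^2,$$
the last because $\E y=-c$ and $\E y^2=\rho^2+2$. Proposition 2.3 now gives
\begin{equation}\label{three}
\E'Q^2\leq4a^2\rho^2,\qquad|\E'(Q\ell)|\leq5a^2W,\qquad\E'\ell^2\geq\Big(\frac{15}{16}\rho^2-3\Big)W^2.
\end{equation}

Set
$$\Delta=h-\max\{|\alpha-\rho|,|\beta+\rho|\}\geq h/2,\qquad\lambda=\sqrt{\Delta^{-2}+\max\{\Delta,\rho\}^{-2}}.$$
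No point of $\Lambda$ lies strictly between $\alpha$ and $\rho$, or strictly between $\beta$ and $-\rho$. Hence $TQ\geq0$ on $\Lambda$. A point of $\Lambda\setminus\{\alpha,\beta\}$ has distance at least $\Delta$ from both of $\pm\rho$, and distance at least $\rho$ from one of them. At such a point the Cauchy--Schwarz inequality gives
$$\Big|\frac\ell Q\Big|=\Big|\frac A{y-\rho}+\frac B{y+\rho}\Big|\leq\frac{\lambda W}{\sqrt2}.$$
Since $T$ vanishes at $\alpha$ and $\beta$, we get $T\ell\leq\frac{\lambda W}{\sqrt2}TQ$ on all of $\Lambda$. Using $\ell^2=T\ell-Q\ell$ and $TQ=Q^2+Q\ell$, we deduce from (\ref{three}) that
$$\Big(\frac{15}{16}\rho^2-3\Big)W^2\leq\frac{\lambda W}{\sqrt2}(4a^2\rho^2+5a^2W)+5a^2W.$$
Here $a^2/\rho^2\leq1/64$, $\lambda/\sqrt2\leq1/\Delta\leq1/64$ and $\rho\geq104$. Therefore
\begin{equation}\label{W}
0.93\,W\leq2\sqrt2\,a^2\lambda+0.08\leq4a^2/\Delta+0.08.
\end{equation}

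With $\Delta\geq h/2$ this gives $W<8.7$ for odd $q$ and $W<17.3$ for even $q$. Then $\alpha\beta=-\rho^2+\rho(A-B)<0$, so $\beta<0<\alpha$. The formulas for $A$ and $B$ now show that $|\alpha-\rho|\leq2|A|$ and $|\beta+\rho|\leq2|B|$. Hence
\begin{equation}\label{Delta}
\Delta\geq h-\sqrt2\,W.
\end{equation}
For even $q\geq16$ it follows that $4a^2/\Delta\leq4a^2/(q^2/2-25)\leq9$. A second use of (\ref{W}) shows that $W<10$ in all cases.\\

{\em Step 4. The remaining alphabets.} Put $\theta=A+B=-\alpha-\beta$. The numbers $\alpha+c$ and $\beta+c$ are integers congruent to $-n$ modulo $q$. So $\theta$ is an integer, $|\theta|\leq9$, and $\theta-1\equiv2n-5\pmod q$. By (\ref{seventeen}), $q$ divides
$$(\theta-1)^2-17\in\{-17,-16,-13,-8,-1,8,19,32,47,64,83\}.$$
In particular $q$ is a prime power. Since $V\mid q^n$ and $V\geq q^7$, we have $q^2\mid V=F({\bf 0})$. Hence $N-c\in\Lambda$, which gives $2N\equiv q-4-\theta\pmod h$. Substituting this into (\ref{FV}), we find $8V\equiv(\theta-1)^2-17+q(8\theta+42)\pmod{q^2}$. Therefore
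\begin{equation}\label{last}
\frac{(\theta-1)^2-17}q+8\theta+42\equiv0\pmod q.
\end{equation}

If $q\in\{16,32,64\}$, then $\theta$ is even and the fraction is $-1$, $1$, $2$ or $4$, so (\ref{last}) fails modulo $16$. For odd $q$ the candidates $(q,\theta)$ are
$$(13,3),\ (13,-1),\ (17,1),\ (19,7),\ (19,-5),\ (47,9),\ (47,-7),\ (83,-9).$$
The left side of (\ref{last}) is respectively $65,33,49,99,3,115,-13,-29$. Only $q=13$, $\theta=3$ survives.

In this case $V=13^m$ with $m\geq7$, and $(N+139)^2=19319+2\cdot13^m$. For $m=7,8,9$ the right side is $3,8,15$ modulo $29$, and none of these is a square. So $m\geq10$ and $\rho>724$. Inequality (\ref{W}) with $\Delta\geq169/2$ gives $W<7.5$, and then (\ref{Delta}) gives $\Delta>158$. Thus $\lambda<0.0065$, and (\ref{W}) yields $W<2.94$. This contradicts $W\geq|\theta|=3$.\\

{\bf Corollary 4.1.} {\em A perfect symbol-pair code of minimum pair-distance at most $10$ has minimum pair-distance $5$, and is perfect of radius $1$ in the Hamming metric.}\\

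{\bf Proof.} Combine Proposition 2.3, Theorem 3.2 and Theorem 4.1.

\section{Below the sphere-packing bound}

Let $v_l=\binom nla^l$ and define
$$p_l=v_l^{-1/2}\sum_{|S|=l}w_S,\qquad Y=\frac1{a\sqrt n}\sum_{i=1}^nw_iw_{i+1}.$$
These functions have order at most $bl$ and $b+1$ respectively. The $p_l$ are the Krawtchouk polynomials, normalized to be orthonormal under $\E$. By (\ref{square}),
\begin{equation}\label{rec}
s\,p_l=\sqrt{a(l+1)(n-l)}\,p_{l+1}+l(a-1)p_l+\sqrt{al(n-l+1)}\,p_{l-1}.
\end{equation}

When $j\geq1$ and the parameters are large, most words in the ball consist of $j$ adjacent pairs of nonzero symbols and $t-j$ isolated ones. For a very dense code, this will force the measure $p_{t-j}^2\mu$ to concentrate on values of $Y$ near the zeros of a Hermite polynomial. The recurrence transfers part of this concentration to smaller indices $l$, where it conflicts with the next proposition. Let $G$ be a standard normal random variable.\\

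{\bf Proposition 5.1.} {\em Consider a sequence of parameters with $n/t^2\to\infty$, $n/q^2\to\infty$ and $0\leq l\leq t$. Then $\E(p_l^2\,\varphi(Y))\to\E\varphi(G)$ for every fixed polynomial $\varphi$.}\\

{\bf Proof.} Put $\eta=3\sqrt{2at/n}$, which tends to $0$. Far enough along the sequence we claim that, for all sets $I$ of positions,
\begin{equation}\label{bias}
0\leq\E(p_l^2w_I)\leq\eta^{|I|}.
\end{equation}
For $|S|=|S'|=l$, the average $\E(w_Sw_{S'}w_I)$ is nonnegative, and it vanishes unless $S\setminus I=S'\setminus I$ and $I\subset S\cup S'$. There are at most $3^{|I|}$ choices for $(S\cap I,S'\cap I)$. For each of them $g=|S\cap I|=|S'\cap I|$ is at least $|I|/2$. The positions in $I$ contribute a factor at most $a^{2g}$, and the sum over $S\setminus I$ contributes at most $v_{l-g}$. Since $a^{2g}v_{l-g}/v_l\leq(2at/n)^g$, the claim follows.

For $0\leq\sigma\leq1$, let $\E_\sigma$ denote expectation when the $w_i\in\{a,-1\}$ are independent with mean $\sigma$. By (\ref{square}), $Y^k$ is a nonnegative combination of the $w_I$. So (\ref{bias}) and $\E p_l^2=1$ give
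$$\E_0Y^k\leq\E(p_l^2Y^k)\leq\E_\eta Y^k.$$

It remains to show that $\E_\sigma Y^k\to\E G^k$ for $\sigma\in\{0,\eta\}$. Write $Y=\sum\xi_i$ with $\xi_i=w_iw_{i+1}/(a\sqrt n)$. Then $|\xi_i|\leq a/\sqrt n$, $\E_\sigma\xi_i^2=(1+o(1))/n$, and both $\E_\sigma(\xi_i\xi_{i+1})$ and $(\E_\sigma\xi_i)^2$ are $o(1/n)$. The mean of $Y$ is $\sigma^2\sqrt n/a\leq18t/\sqrt n\to0$, and its variance tends to $1$. For fixed $k\geq3$, a joint cumulant of $\xi_{i_1},\ldots,\xi_{i_k}$ vanishes unless the indices form a connected set on the cycle. There are $O_k(n)$ such tuples. By H\"older's inequality each contributes $O_k(\E_\sigma|\xi_1|^k)$. The $k$-th cumulant of $Y$ is therefore $O_k((a/\sqrt n)^{k-2})$, which tends to $0$. Thus all moments of $Y$ converge to those of $G$.\\

{\bf Theorem 5.1.} {\em For each $b\geq2$ there are constants $K$ and $\epsilon>0$, depending only on $b$, with the following property. Let $r\geq K$ be not divisible by $b$, and suppose that $q\geq Kr$ or $n\geq Kr^{b+1}q^{b-1}$. Then every code $\C\subset\Sigma^n$ with $d_b(\C)\geq2r+1$ satisfies
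$$|\C|\leq(1-\epsilon)\frac{q^n}V.$$}

{\bf Proof.} Suppose not. For $K=1,2,\ldots$ choose a counterexample with $\epsilon=1/K$. Then $t\to\infty$ and $\delta=|\C|V/q^n\to1$. After passing to a subsequence, $j\geq1$ is fixed, and $q$ is either bounded or tends to infinity. Put $m=t-j$.\\

{\em Step 1. The length is large.} We claim that
\begin{equation}\label{large}
\frac n{t^{b+1}q^{b-1}}\to\infty,\qquad\frac n{q^2}\to\infty.
\end{equation}
If $q$ is bounded, then $n\geq Kr^{b+1}q^{b-1}$ eventually, and the claim is clear. Let $q\to\infty$ and put $x=na/q^b$. The Singleton bound and Proposition 2.1 give
$$\delta q^{2r+1-b}\leq V\leq(2q)^r\sum_{k=0}^t\frac{x^k}{k!}\leq(2q)^r\big(3\max\{1,x/t\}\big)^t.$$
Hence $\max\{1,x/t\}\geq cq^{b-b/t}$ for some $c=c(b)>0$. Eventually, then, $n\geq ctq^{2b-1-b/t}\geq ctq^2$. This proves the second limit. It also gives $n/(t^{b+1}q^{b-1})\geq c(q^{1-1/t}/t)^b$, which proves the first limit when $q\geq Kr$. In the other case the first limit holds by hypothesis.\\

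{\em Step 2. Concentration of $Y$.} Since $q\leq2a$, expanding the definition of $\kappa$ gives $\kappa=(1+O_b(1/t))\binom tja^j$. For $1\leq i\leq t$,
$$U_{t-i}\leq\frac{(na)^t}{t!}(qr)^j\Big(\frac{t(qr)^b}{na}\Big)^i.$$
Here $(qr)^j=O_b(\kappa)$, and the last fraction tends to $0$ by (\ref{large}). So Proposition 2.1 yields
$$V\leq(1+o(1))\frac{(na)^m}{m!}\cdot\frac{(na^2)^j}{j!}.$$
Let $H$ be the Hermite polynomial of degree $j$, normalized by $\E H(G)^2=1$. Its leading coefficient is $1/\sqrt{j!}$. We have $p_m({\bf 0})^2=v_m=(1+o(1))(na)^m/m!$ and $Y({\bf 0})=a\sqrt n$. Hence $f=p_mH(Y)$ satisfies $\mu({\bf 0})f({\bf 0})^2\geq1-o(1)$.

On the other hand, $f$ has order at most $bm+(b+1)j=r$, and $\E f^2\to1$ by Proposition 5.1. Proposition 2.3 therefore gives $\E'f^2\to0$ and $\mu({\bf 0})f({\bf 0})^2\to1$. As $H(Y({\bf 0}))\to\infty$, we also get $\mu({\bf 0})p_m({\bf 0})^2\to0$. Thus
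\begin{equation}\label{conc}
\E'p_m^2\to1,\qquad\E'(p_m^2H(Y)^2)\to0.
\end{equation}

Put $X=s/\sqrt{ant}$. For $l=t+O(1)$, (\ref{rec}) becomes
\begin{equation}\label{rec2}
Xp_l=(1+o(1))p_{l+1}+o(1)p_l+(1+o(1))p_{l-1},
\end{equation}
with error terms independent of ${\bf u}$. The function $Xp_m$ has order at most $b(m+1)\leq r$, so $\E'(X^2p_m^2)\leq\E(X^2p_m^2)=2+o(1)$. For a fixed $\zeta>0$ let
$$\Omega=\{{\bf u}\neq{\bf 0}:|X|\leq\sqrt3,\ |H(Y)|\leq\zeta\}.$$
Markov's inequality and (\ref{conc}) show that
\begin{equation}\label{mass}
\sum_{{\bf u}\in\Omega}\mu({\bf u})p_m({\bf u})^2\geq\frac13-o(1).
\end{equation}

{\em Step 3. Lowering the index.} Put $J_l=p_l^2-Xp_lp_{l-1}+p_{l-1}^2$. On $\Omega$ we have $J_l\geq p_l^2/4$ and
$$\Big(1-\frac{\sqrt3}2\Big)(p_l^2+p_{l-1}^2)\leq J_l\leq\Big(1+\frac{\sqrt3}2\Big)(p_l^2+p_{l-1}^2).$$
The form $J_l$ is invariant under the recurrence $p_{l+1}=Xp_l-p_{l-1}$. Hence (\ref{rec2}) gives $J_{l+1}=(1+o(1))J_l$ uniformly on $\Omega$, for $l=t+O(1)$. Since $4(1+\sqrt3/2)<8$, for each fixed $L$ we eventually have
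\begin{equation}\label{down}
p_{m-L}^2+p_{m-L-1}^2\geq p_m^2/8\qquad\mbox{on }\Omega.
\end{equation}

{\em Step 4. A test polynomial.} Add to the standard normal distribution a unit mass at each zero of $H$. The resulting measure has finite exponential moments, so polynomials are dense in its $L^2$ space, see \cite{Akhiezer}. Approximate the function that equals $2$ at the zeros of $H$ and $0$ elsewhere. This gives a real polynomial $\varphi$ with $\E\varphi(G)^2<1/50$ and $\varphi>1$ at every zero of $H$. Choose $\zeta>0$ so that $\varphi\geq1$ at all real points where $|H|\leq\zeta$, and choose $L$ with $bL\geq(b+1)\deg\varphi$. These choices depend only on $b$ and $j$.

Both $p_{m-L}\varphi(Y)$ and $p_{m-L-1}\varphi(Y)$ have order at most $r$. By (\ref{mass}), (\ref{down}), Proposition 2.3 and Proposition 5.1,
\begin{align*}
\frac1{24}-o(1)&\leq\E'\big((p_{m-L}^2+p_{m-L-1}^2)\varphi(Y)^2\big)\\
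&\leq\E\big((p_{m-L}^2+p_{m-L-1}^2)\varphi(Y)^2\big)\leq\frac1{25}+o(1).
\end{align*}
This contradiction proves the theorem.\\

Every code of covering radius $r$ has at least $q^n/V$ codewords. So within its range, Theorem 5.1 is also stronger than any bound for list size $1$ that the covering argument of \cite[Section 4]{Chen} can give for these codes at radius $r$.\\

{\bf Corollary 5.1.} {\em Let $K=K(b)$ be as in Theorem 5.1, and let $r\geq K$ be not divisible by $b$. A perfect $b$-symbol metric code of radius $r$ satisfies
$$q<Kr,\qquad n<K^br^{2b}.$$
In particular, for each sufficiently large $d\equiv3\pmod4$, there are only finitely many perfect symbol-pair codes of minimum pair-distance $d$, over all lengths and alphabet sizes.}\\

{\bf Proof.} A perfect code has $|\C|=q^n/V$. Hence $q<Kr$ and $n<Kr^{b+1}q^{b-1}$.

\section{Conclusion}

We have determined the shortest length of a perfect $b$-symbol metric code over every finite field. We have also shown that perfect codes of minimum distance at most $4b$, or of pair-distance at most $10$, are perfect single-error-correcting codes in the Hamming metric. For larger radii we obtained congruence obstructions and two finiteness theorems.

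Chen's question is not answered in full, and the smallest pair-distance left open is $11$. The proof of Theorem 5.1 gives no numerical values for $K$ and $\epsilon$, and it does not apply when $b$ divides $r$. We expect that every nontrivial perfect $b$-symbol metric code has radius $b$.

\end{document}
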